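# A Four-Thirds Law for Label Noise in Gaussian Classification via Double Regularisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Flipping each label with probability $q$ classically costs a factor $(1-2q)^{-2}$ in sample size. We show that DRFit, the doubly regularised loss of Zetterqvist, Jörnsten and Jonasson, pays much less in the model for which it was analysed: two balanced Gaussian classes with opposite means, fixed separation and an unknown common covariance. The classifier is linear, and the sample size $n$ and dimension $d$ grow proportionally. Take any weight penalty $\alpha<1$ and a sufficiently small ridge penalty. Then gradient flow on whitened data, from a random start of suitable norm, finds the clean Bayes direction with squared error $O(d/n)$ once $n\ge Cd(1-2q)^{-4/3}$. Neither the error bound nor the hyperparameters depend on $q$. Every calibrated convex margin loss needs exponent $2$, up to a logarithm, to reach this accuracy, and so does DRFit with fixed hyperparameters and $\alpha\ge1$. The exponent $4/3$ is optimal among all algorithms that access the covariates through $o(d/\log d)$ least squares fits. For that class we find a sharp threshold as $q\to1/2$, including its constant.

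**Keywords:** Mislabelled data, DRFit, Regularisation, Nonconvex optimisation, Sample complexity, Computational thresholds.

## 1 Introduction

Cheap annotation trades quality for quantity, and the basic question about this trade is its rate of exchange. Suppose that binary labels are flipped with probability $q<1/2$, and write $\delta=1-2q$. The classical price is a factor $\delta^{-2}$ in the number of observations. This factor suffices (Angluin and Laird, 1988), is unavoidable without assumptions on the covariates (Simon, 1996), and reappears in the guarantees for noise-corrected losses (Natarajan et al., 2013).

One family of remedies gives less weight to observations with a large loss. Examples are generalised cross entropy (Zhang and Sabuncu, 2018) and tilted risk minimisation (Li et al., 2021). The DRFit method of Zetterqvist et al. (2021) puts an entropy penalty of strength $\alpha$ on the observation weights and a ridge penalty on the parameters. Its authors show that for two Gaussian classes some $\alpha>1$, depending on $q$, gives exactly the clean logistic regression coefficients. For $\alpha\le1$ they find an infinite estimate. These results concern infinitely many observations and omit the ridge penalty. They leave open how many observations the method needs, and what the two penalties achieve together.

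The covariates are a second source of information, since they form two clusters. With an unknown covariance this information seems hard to extract. Davis et al. (2021) cluster such data from about $d$ observations in exponential time and from about $d^2$ in polynomial time, and they conjecture that the gap is real. The linear sample size of Wang et al. (2020) requires clusters with positive excess kurtosis, which excludes Gaussians. For flipped labels, Buna et al. (2026) show that early-stopped logistic regression is minimax optimal when the covariance spectrum decays fast. Our concern is instead the dependence on $q$, with no condition on the covariance.

In this paper we show that DRFit with $\alpha<1$ combines the two sources at the best rate available to a large class of algorithms. The table gives the sample sizes at which the Bayes direction is found accurately, for linear classifiers in the Gaussian model with $n$ proportional to $d$.

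| Method | Observations | Result |
|---|---|---|
| Any calibrated convex margin loss | at least of order $d\delta^{-2}/\log(1/\delta)$ for squared error $O(d/n)$ | Proposition 2 |
| DRFit, fixed $\alpha\ge1$ and fixed ridge | at least of order $d\delta^{-2}$ | Proposition 3 |
| DRFit, $\alpha<1$, small ridge, gradient flow | $O(d\delta^{-4/3})$ | Theorem 5 |
| Best use of $o(d/\log d)$ least squares fits | an explicit constant times $d\delta^{-4/3}$, as $\delta\to0$ | Theorem 9 |
| DRFit, $\alpha<1$, small ridge, global minimiser | $O(d)$, up to sign | Proposition 6 |

The exponent has a simple explanation. Let $\rho$ be the correlation between the current classifier and the true one. The labels increase $\rho$ at a rate of order $\delta$. For $\alpha<1$ the weights also move the decision boundary away from dense regions, which adds a rate of order $\rho^3$. We prove that the sampling error opposing these two effects is essentially of order $\rho\sqrt{d/n}$. The inequality $\delta+\rho^3>\rho\sqrt{d/n}$ holds for all $\rho\geq0$ when $n/d$ exceeds a multiple of $\delta^{-4/3}$.

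That a weak low-order signal can unlock a higher-order one is known from tensor models (Richard and Montanari, 2014; Sarao Mannelli et al., 2020) and from online learning of cumulants (Bardone and Goldt, 2024). Defilippis et al. (2026) study computational gaps at large additive noise in index models. Here the mechanism determines the price of mislabelling, and an existing training method exploits it without knowing the noise level.

## 2 Methods

The true labels $y_i^*$ are uniform on $\{-1,1\}$, and $x_i\sim N(y_i^*\mu,\Sigma)$ in $\mathbb R^d$, with $\mu$ and $\Sigma\succ0$ unknown. Put
$$\Delta^2=\mu^T\Sigma^{-1}\mu,\qquad \tau=\frac{\Delta^2}{1+\Delta^2}\in(0,1).$$
The observed label $y_i$ equals $-y_i^*$ with probability $q_i$, and the observations are i.i.d. The probability $q_i$ may be a function of $x_i$, or else of $y_i^*$, subject to
$$0<\delta\le1-2q_i\le\delta+\nu .$$
The main case, $\nu=0$, is called *uniform noise*.

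The Bayes classifier has coefficients $s^*=\Sigma^{-1}\mu$. We judge an estimate $s$ by $\rho(s)=\operatorname{Corr}(s^Tx,s^{*T}x)$, with $\rho(0)=0$. Its error on clean test data is $\Phi(-\sqrt\tau\rho/\sqrt{1-\tau\rho^2})$, which exceeds the Bayes error by an amount of order $1-\rho$.

Let $z_i=y_ix_i$ and $m_i=s^Tz_i$, and let $C_k$ be the set of the $n_k$ observations labelled $k$. DRFit with the logistic loss $\log(1+e^{-2m})$ and class scaling factors equal to one minimises
$$h(s)=-\alpha\sum_{k=\pm1}\frac{n_k}n\log\Big(\frac1{n_k}\sum_{i\in C_k}\varphi(m_i)\Big)+\frac\lambda2s^T\hat Ss,\qquad \varphi(m)=(1+e^{-2m})^{-b},$$
where $b=1/\alpha$ and $\hat S=\frac1n\sum_ix_ix_i^T$. This is the objective in Proposition 1 of Zetterqvist et al. (2021), applied to whitened covariates. With the observation weights $\omega_i=n_k\varphi(m_i)/\sum_{j\in C_k}\varphi(m_j)$ for $i\in C_k$,
$$-\nabla h(s)=\frac1n\sum_i\psi_iz_i-\lambda\hat Ss,\qquad\psi_i=\omega_i(1-\tanh m_i).\tag{1}$$
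We train by gradient flow on the whitened data,
$$\dot s=-\hat S^{-1}\nabla h(s),\qquad s(0)=R_0\hat S^{-1/2}u,\tag{2}$$
where $u$ is an independent, uniformly distributed unit vector.

We let $n,d\to\infty$ with $n/d\to\kappa\in(1,\infty)$ and all other parameters fixed. "Whp" means with probability tending to one, and $o(\cdot)$ terms are understood in probability. Unless stated otherwise, positive constants $c,C$ depend only on $\Delta,\alpha,\lambda$. They never depend on $\delta,\nu,\kappa$.

All the methods below are equivariant under invertible linear maps of the covariates. As in Davis et al. (2021), we may therefore assume that $\mathbb E[xx^T]=I$ and $\mu=\sqrt\tau e_1$. Then $\rho(s)=s_1/\|s\|$. Write $z_i=(\zeta_i,g_i)$, and let $Z=[\zeta,G]$ be the matrix with these rows. Under uniform noise, $\zeta$, $G$ and $y$ are independent, $G$ is standard Gaussian, and
$$\zeta_i=\sqrt\tau\,\iota_i+\sqrt{1-\tau}\,N_i,\qquad \iota_i=y_iy_i^*,\qquad\mathbb E[\iota_i]=\delta,$$
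with independent standard normal $N_i$. In that case the mean $\bar z$ of the $z_i$ satisfies
$$\bar z_1\to\sqrt\tau\delta,\qquad\|(\bar z_2,\dots,\bar z_d)\|\to\kappa^{-1/2}.\tag{3}$$

## 3 Choice of weight regularisation

We first compare the objective with its population version. Let $P$ be the projection onto the column space of $G$, and define the matrix $B$ by
$$ZB=\Big[\frac{\sqrt n\,(I-P)\zeta}{\|(I-P)\zeta\|},\ G\,(G^TG/n)^{-1/2}\Big].\tag{4}$$
Then $B^T\hat SB=I$. With $s=B\theta$ and $F_n(\theta)=-h(B\theta)$, the flow (2) becomes $\dot\theta=\nabla F_n(\theta)$. The point $\theta(0)$ is uniform on the sphere of radius $R_0$ and independent of the data. Since the weights average to one and $m(1-\tanh m)\le1$,
$$\langle\nabla F_n(\theta),\theta\rangle\le1-\lambda\|\theta\|^2.\tag{5}$$
Hence all stationary points lie in the ball of radius $R_1=\lambda^{-1/2}$, and the flow cannot leave this ball.

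Let $\mathbb E_0$ denote expectation under uniform noise with parameter $\delta$, and put
$$W(\theta)=\mathbb E_0[\varphi(\theta^Tz)],\quad F(\theta)=\alpha\log W(\theta)-\frac\lambda2\|\theta\|^2,\quad Q=F_n-F,\quad\epsilon=\kappa^{-1/2}+\nu.$$
The following bound is of the type studied by Mei et al. (2018). We need it without logarithms.

**Lemma 1.** *Fix a ball around the origin and a bounded Lipschitz function $\chi$, and let the constants depend on these. If $\epsilon\le c$, then whp $\|B-I\|\le C\epsilon$ and, throughout the ball and for $k=\pm1$,*
$$\Big|\frac1{n_k}\sum_{i\in C_k}\chi(s^Tz_i)-\mathbb E_0[\chi(s^Tz)]\Big|\le C\epsilon,\qquad|Q|+\|\nabla Q\|+\|\nabla^2Q\|\le C\epsilon.$$

**Proof.** Fix unit vectors $u,v$. Let $V_i$ be $\mathbf 1\{y_i=k\}$ times one of $1$, $u^Tz_i$ and $(u^Tz_i)(v^Tz_i)$. Put
$$\Xi=\sup_s\Big|\frac1n\sum_iV_i\chi(s^Tz_i)-\mathbb E[V_1\chi(s^Tz_1)]\Big|.$$
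Symmetrisation and contraction (Ledoux and Talagrand, 1991) give, with random signs $\sigma_i$,
$$\mathbb E[\Xi]\le Cn^{-1/2}+\frac Cn\,\mathbb E\Big\|\sum_i\sigma_iV_iz_i\Big\|\le C\sqrt{d/n}.$$
The Doob martingale of $\Xi$ has increments bounded by $C(1+|V_i|)/n$, and the $V_i$ are independent and subexponential. Bernstein's inequality therefore gives $\mathbb P(\Xi>\mathbb E[\Xi]+t)\le e^{-cnt^2}$ for $t\le1$. Take $t=C\sqrt{d/n}$ and a union bound over $u,v$ in a $1/4$-net of size at most $9^d$. This bounds the corresponding vector and matrix deviations by $C\sqrt{d/n}$.

Since $|\mathbb E[y\mid x]-\mathbb E_0[y\mid x]|\le\nu$, replacing $\mathbb E$ by $\mathbb E_0$ costs $O(\nu)$. The choice $\chi=1$ gives $n_k/n=1/2+O(\epsilon)$ and $\hat S=I+O(\epsilon)$, and so $B=I+O(\epsilon)$. The choices $\chi=\varphi,\varphi',\varphi''$ give the bound on $Q$, because on a fixed ball $W$ is bounded below and has three bounded derivatives. ∎

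Without observation weights the loss is convex. A convex loss $\ell$ is *calibrated* if $\ell'(0)$ exists and is negative (Bartlett et al., 2006). This covers the logistic, hinge and squared losses, as well as the noise-corrected logistic loss. The next result holds for all such losses at once, so tuning does not help.

**Proposition 2.** *Assume uniform noise, $\kappa\ge C$ and $\kappa\log\kappa\le c\delta^{-2}$, with constants depending only on $\Delta$. Whp, for every calibrated convex $\ell:\mathbb R\to\mathbb R$ and every $\lambda\ge0$, each minimiser of $\frac1n\sum_i\ell(m_i)+\frac\lambda2s^T\hat Ss$ has*
$$1-\rho(s)^2\ge c/\log\kappa.$$

**Proof.** Absorb $\lambda m^2/2$ into $\ell$ and scale so that $\ell'(0)=-1$. At a minimiser there are numbers $u_i\in1+\partial\ell(m_i)$ with $Z^Tu=Z^T\mathbf 1$. In particular $s\ne0$. The $u_i$ are ordered like the $m_i$, and $u_im_i\ge0$.

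By Lemma 1 with $\chi(m)=\min(m_+,1)$, the positive and negative parts of $m_i/\|s\|$ both have average at least $c$. Apply Chebyshev's sum inequality separately to the positive and the negative $m_i$, and use (3):
$$c\,\frac{\|u\|_1}n\le\frac{\sum_iu_im_i}{n\|s\|}=\frac{\bar z^Ts}{\|s\|}\le2\delta+2\sqrt{\frac{1-\rho(s)^2}\kappa}.$$
It thus suffices to show that $\|u\|_1>an$, where $a=1/(16\sqrt{\kappa\log\kappa})$.

The vector $u-\mathbf 1$ lies in the kernel of $G^T$. By the escape theorem of Gordon (1988), this kernel whp misses any fixed subset of the unit sphere whose Gaussian width is at most $\sqrt d/2$. Consider the directions of all $u-\mathbf 1$ with $\|u\|_1\le an$. For these, $\|u-\mathbf 1\|\ge\sqrt n/2$ and $\|u\|\le3\|u-\mathbf 1\|$. For a standard Gaussian vector $N$ and $t=2\sqrt{\log\kappa}$,
$$N^Tu\le t\|u\|_1+\|(|N|-t)_+\|\,\|u\|,\qquad\mathbb E\|(|N|-t)_+\|^2\le n\kappa^{-2}.$$
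The width is therefore at most $2ta\sqrt n+3\sqrt n/\kappa+2$, which is below $\sqrt d/2$ when $\kappa$ is large. ∎

Mild reweighting also fails to improve the exponent.

**Proposition 3.** *Assume uniform noise, and fix $\alpha\ge1$ and $\lambda>0$. Whp every stationary point of $h$ has $|\rho(s)|\le C(\delta\sqrt\kappa+\kappa^{-1/2})$.*

**Proof.** We may assume that $\delta\le\epsilon\le c$, since otherwise the bound is trivial. For $b\le1$ the function $\varphi(m)+\varphi(-m)$ is nonincreasing in $|m|$. So when $\delta=0$, $W$ is nonincreasing along rays, and a positive $\delta$ changes $\nabla W$ by $O(\delta)$. At a stationary point, (5) and Lemma 1 then give $0\le-\lambda\|\theta\|+C\epsilon$.

Now $\nabla F_n(0)=B^T\bar z$ and $\nabla^2F(0)=(b-1-\lambda)I+O(\delta^2)$. Taylor expansion gives $s=\bar z/(1+\lambda-b)+O(\epsilon^2)$, and the claim follows from (3). ∎

The picture changes for $\alpha<1$. The functions $W$ and $F$ depend only on $R=\|\theta\|$ and $\rho=\theta_1/R$, and we write them in these variables.

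**Proposition 4.** *Let $\alpha<1$. There are $R_0>0$ and $\lambda_0\in(0,R_0^{-2})$, depending only on $\alpha$ and $\Delta$, such that the following hold for $\lambda\le\lambda_0$, $\delta\in[0,1]$, $|\rho|\le1$ and $R\in[R_0,R_1]$.*

*(i) $\partial_\rho W=A_0\rho^3+A_1\delta$, where $A_0$ and $A_1$ are even functions of $\rho$ with values in $[c,C]$.*

*(ii) $\partial_R^2F\le-\lambda$, and $\partial_RF\ge\lambda_0R_0$ at $R=R_0$.*

**Proof.** The function $\varphi$ is the distribution function of a variable $U$ with exponential tails. For $b>1$ it lies strictly below the symmetric logistic distribution function, so $\mathbb E[U]>0$. Put $r=\sqrt\tau\rho$ and $\sigma^2=1-r^2$. Then $W=\mathbb E[\Psi(\rho,U/R)]$, where
$$\Psi(\rho,x)=\frac{1+\delta}2\,\Phi\Big(\frac{r-x}\sigma\Big)+\frac{1-\delta}2\,\Phi\Big(\frac{-r-x}\sigma\Big).$$
With $t=rx/\sigma^2$, differentiation gives
$$\partial_r\Psi=\frac{e^{-(r^2+x^2)/(2\sigma^2)}}{\sqrt{2\pi}\,\sigma^3}\big[(\sinh t-rx\cosh t)+\delta(\cosh t-rx\sinh t)\big].$$
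Moreover,
$$\sinh t-rx\cosh t=r^3x\Big[\frac{\cosh t}{\sigma^2}-\frac{x^2}{\sigma^6}\cdot\frac{t\cosh t-\sinh t}{t^3}\Big].$$
Hence $\partial_\rho\Psi=\rho^3x\Lambda_0(\rho,x)+\delta\Lambda_1(\rho,x)$, where $\Lambda_0$ and $\Lambda_1$ are bounded, continuous, even in $\rho$ and positive at $x=0$. Thus
$$RA_0=\mathbb E[U\Lambda_0(\rho,U/R)],\qquad A_1=\mathbb E[\Lambda_1(\rho,U/R)].$$
As $R\to\infty$ these converge to $\mathbb E[U]\Lambda_0(\rho,0)$ and $\Lambda_1(\rho,0)$, uniformly in $\rho$. This proves (i) for large $R_0$.

The density $f=-\partial_x\Psi$ and its $x$-derivative are bounded, and $f(\rho,0)$ is bounded below. In the same way, uniformly in $\rho$ and $\delta$,
$$R^2\partial_RW\to\mathbb E[U]f(\rho,0),\qquad R^3\partial_R^2W\to-2\,\mathbb E[U]f(\rho,0).$$
For large $R_0$, $\log W$ is therefore strictly increasing and concave in $R\ge R_0$. Choose $\lambda_0<R_0^{-2}$ such that $2\lambda_0R_0\le\alpha\,\partial_R\log W$ at $R_0$ for all $\rho$ and $\delta$. This proves (ii). ∎

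## 4 Theoretical results

Lemma 1 bounds the sampling error in the gradient by $C\epsilon$, while the signal at a random start is only $\delta$. A direct comparison would require $\kappa\ge C\delta^{-2}$. The main theorem rests on showing that, along the actual trajectory, the error in the one relevant direction is much smaller.

**Theorem 5.** *Fix $\Delta>0$ and $\alpha\in(0,1)$. Let $R_0$ and $\lambda_0$ be as in Proposition 4, and fix $\lambda\in(0,\lambda_0]$. If*
$$\kappa^{-1/2}+\nu\le c\,\delta^{2/3},$$
*then whp the DRFit flow (2) satisfies*
$$\rho(s(t))\ge1-C(\kappa^{-1}+\nu^2)\qquad\text{for all }t\ge C(\delta^{-2/3}+\log\kappa).$$
*In particular, under uniform noise, $n\ge Cd(1-2q)^{-4/3}$ observations give a clean excess error of at most $Cd/n$.*

**Proof.** Write $\theta=(\theta_1,w)$ and $\hat w=w/\|w\|$. Since $\nabla F(\theta)$ lies in the span of $e_1$ and $\theta$,
$$\dot R=\partial_RF+\frac{\langle\nabla Q,\theta\rangle}R,\qquad\dot{\hat w}=\frac{(I-\hat w\hat w^T)\nabla_wQ}{\|w\|},\tag{6}$$
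$$\dot\rho=\frac{1-\rho^2}{R^2}\,\partial_\rho F+\frac1R\Big\langle\nabla Q,\ e_1-\rho\frac\theta R\Big\rangle.\tag{7}$$
By (5), Lemma 1 and Proposition 4(ii), $R$ stays in $[R_0,R_1]$.

We compare with a flow that never sees $\zeta$. Let $\theta^\circ=(0,w^\circ)$, where
$$\dot w^\circ=\nabla_wF_n(0,w^\circ),\qquad w^\circ(0)=R_0\hat w(0).$$
By (4), this path is a function of $G$, $y$ and $\theta(0)$. It obeys (6) with $\rho=0$, and its radius $R^\circ$ also stays in $[R_0,R_1]$.

*Step 1: the error along the comparison path.* We claim that whp
$$\partial_1Q(\theta^\circ(t))\ge-C\epsilon(\delta+\epsilon)\qquad\text{for all }t\le1/\epsilon.\tag{8}$$
Write a covariate vector as $x=(\xi,x')$, so that $x'$ is independent of $(\xi,y^*)$. Then $|\mathbb E[y\mid x']|\le\nu$ and
$$\sqrt\tau\delta\le\mathbb E[y\xi\mid x']\le\sqrt\tau(\delta+\nu).$$
For noise depending on $x$, this uses $\xi\,\mathbb E[y^*\mid\xi]\ge0$. For noise depending on the class, it uses $\mathbb E[y^*\xi\mid y^*]=\sqrt\tau$. Hence
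$$\bar\zeta_i:=\mathbb E[\zeta_i\mid g_i,y_i]=\frac{\mathbb E[y\xi\mid x'=x_i']}{1+y_i\mathbb E[y\mid x'=x_i']}\in\big[\sqrt\tau\delta(1-\nu),\ 2(\delta+\nu)\big].$$
The vectors $\bar\zeta_ig_i$ are independent and subgaussian with constant $C(\delta+\nu)$. They are centred, because $\mathbb E[\zeta_ig_i]=\mathbb E[\xi x']=0$. So whp
$$\|P\bar\zeta\|/\sqrt n\le2\|G^T\bar\zeta\|/n\le C\epsilon(\delta+\epsilon).$$

Let $\psi(t)$ be the vector in (1) at $\theta^\circ(t)$. Whp its entries lie in $[0,C]$. By (4),
$$\partial_1F_n(\theta^\circ)=(1+O(\epsilon))\,\frac1n\langle(I-P)\psi,\zeta\rangle.$$
Given $G$, $y$ and $\theta(0)$, the vector $(I-P)\psi(t)$ is fixed, and the $\zeta_i$ are independent with bounded variances. By Chebyshev's inequality we may replace $\zeta$ by $\bar\zeta$ at a cost $o(1)$. This holds uniformly for $t\le1/\epsilon$, because $\psi(t)/\sqrt n$ is $C$-Lipschitz in $t$. Therefore
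$$\partial_1F_n(\theta^\circ)\ge\sqrt\tau\delta\cdot\frac1n\sum_i\psi_i-C\epsilon(\delta+\epsilon).$$
By Lemma 1, the average of the $\psi_i$ is $\alpha\,\mathbb E_0[\varphi'(\theta^{\circ T}z)]/W+O(\epsilon)$. On the other hand, $\partial_1F(\theta^\circ)=\sqrt\tau\delta\,\alpha\,\mathbb E_0[\varphi'(\theta^{\circ T}z)]/W$. This proves (8).

*Step 2: the distance between the paths.* Let $t_1$ be the smaller of $1/\epsilon$ and the first time that $|\rho|=1/2$. For $t\le t_1$ put
$$D(t)=\|\theta(t)-\theta^\circ(t)\|,\qquad\bar\rho(t)=\max_{t'\le t}|\rho(t')|.$$
Using (6), Lemma 1 and $\partial_R^2F\le-\lambda$, we have almost everywhere
$$\frac d{dt}|R-R^\circ|\le-\lambda|R-R^\circ|+C(\epsilon+|\rho|),\qquad\frac d{dt}\|\hat w-\hat w^\circ\|\le C\epsilon D.$$
Both differences start at zero, and $D\le C(|\rho|+|R-R^\circ|+\|\hat w-\hat w^\circ\|)$. Hence
$$D(t)\le C(\epsilon+\bar\rho(t))+C\epsilon\int_0^tD(t')\,dt'.$$
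Since $t\le1/\epsilon$, Grönwall's inequality gives $D\le C(\epsilon+\bar\rho)$.

*Step 3: escape from the random start.* Lemma 1 gives $|\partial_1Q(\theta)-\partial_1Q(\theta^\circ)|\le C\epsilon D$. Insert this, (8) and Proposition 4(i) into (7). For $t\le t_1$,
$$\dot\rho\ge c_1(\delta+\rho_+^3)-C\rho_-^3-C\epsilon(\delta+\epsilon+\bar\rho).$$
Whp $|\rho(0)|\le\epsilon$. As long as $\rho$ has been increasing, we thus have $\rho_-\le\epsilon$ and $\bar\rho\le\rho_++\epsilon$. The assumption $\epsilon\le c\delta^{2/3}$ gives
$$\epsilon^2\le c^2\delta,\qquad\epsilon\rho_+\le c\,\delta^{2/3}\rho_+\le c(\delta+\rho_+^3).$$
For small $c$ it follows that $\dot\rho\ge\frac12c_1(\delta+\rho_+^3)>0$. By continuity this inequality persists until $t_1$. Consequently
$$t_1\le\frac2{c_1}\int_{-\epsilon}^{1/2}\frac{d\rho}{\delta+\rho_+^3}\le C\delta^{-2/3}<\frac1\epsilon,$$
and so $\rho(t_1)=1/2$.

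*Step 4: convergence.* When $\rho\ge1/2$, Proposition 4(i) gives $\partial_\rho F\ge c$, whatever the value of $\delta$. By (7),
$$\dot\rho\ge c_2(1-\rho^2)-C\epsilon\sqrt{1-\rho^2}\ge\tfrac12c_2(1-\rho)-C\epsilon^2.$$
Hence $\rho$ remains at least $1/2$, and $1-\rho(t)\le e^{-c_2(t-t_1)/2}+C\epsilon^2$ for all $t\ge t_1$. The angle between $\theta$ and $s=B\theta$ is $O(\epsilon)$, which completes the proof. ∎

**Remark on the proof.** Auxiliary trajectories that are independent of the signal coordinate were used for phase retrieval by Chen et al. (2019). Here the comparison survives for the long time $1/\epsilon$ because the population flow does not rotate $w$ and the radius is stable. Each penalty has a role: the weights create the term $\rho^3$, and the ridge holds the radius in a range where this term is effective.

**Remark.** The error $O(d/n)$ has the same order as that of linear discriminant analysis with clean labels. For small $\delta$, the theorem also allows the reliability $1-2q(x)$ to vary arbitrarily over a range whose endpoints differ by a factor of order $\delta^{-1/3}$.

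The global minimiser needs even fewer observations.

**Proposition 6.** *Assume uniform noise, and fix $\alpha<1$ and $\lambda>0$ sufficiently small in terms of $\alpha$ and $\Delta$. Whp every global minimiser of $h$ has $1-\rho(s)^2\le C\kappa^{-1/2}$.*

**Proof.** We may assume that $\epsilon\le c$. Let $W^*=\Psi(1,0)$, which is the Bayes accuracy for the noisy labels. With $b=1$, $W$ would be the accuracy of a randomised classifier. Since $b>1$, we have $W\le W^*-c'$ for $R\le R_0$, with $c'>0$ depending only on $\alpha$ and $\Delta$. Also $W(1,R)\to W^*$ as $R\to\infty$, uniformly in $\delta$.

For small $\lambda$, (5) and Lemma 1 therefore place every maximiser of $F_n$ in $R_0\le R\le R_1$, and give $W(1,R)-W(\rho,R)\le C\epsilon$ there. By Proposition 4(i), the left side is at least $c(1-\rho^4)$. ∎

The sign of $s$ can be settled with a vanishing fraction of held-out noisy labels. Any necessary growth of $\kappa$ as $\delta\to0$ is thus computational.

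## 5 Limits of numerical solvers

Assume uniform noise throughout this section. A *regression solver* sees the labels, may know $q$ and $\Delta$, and may randomise and compute without limit. It accesses the covariates only by choosing response vectors, adaptively, and receiving their least squares fitted values. Its output is the coefficient vector of its last fit. As the labels are known, we may say that a query $a\in\mathbb R^n$ is answered by $Ha$, where $H$ projects onto the column space $\mathcal E$ of $Z$.

Gradient descent on whitened data is such a solver for every objective that depends on the margins, with or without momentum. So is any scheme that alternates between relabelling and least squares. For DRFit, a step of size $\eta$ is
$$m\leftarrow m+\eta(H\psi-\lambda m),$$
and the start is a normalised fit to a Gaussian vector. By Lemma 1, $\nabla F_n$ is $C$-Lipschitz on a fixed ball. Hence these steps follow (2) to the accuracy of Theorem 5 with a number of fits that does not grow with $n$. At the other extreme, $d$ fits reveal $\mathcal E$ and make Proposition 6 available.

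We now determine what $o(d/\log d)$ fits can do. The answer is a recursion of the kind that describes orthogonal or vector approximate message passing (Ma and Ping, 2017; Rangan et al., 2019). In other models, message passing is known to be optimal among broad classes of methods with a fixed number of iterations (Celentano et al., 2020; Dudeja et al., 2024), and among polynomials of sublinear degree (Fu et al., 2026). Simchowitz et al. (2018) give adaptive query lower bounds for eigenvectors. Our proof uses conditioning as in Bolthausen (2014), and the observation process of stochastic localisation (El Alaoui and Montanari, 2022).

Let $Y(\gamma)=\gamma\zeta+\mathcal B(\gamma)$, where $\mathcal B$ is an independent Brownian motion in $\mathbb R^n$. Put
$$M(\gamma)=\mathbb E[\operatorname{Var}(\zeta_1\mid Y_1(\gamma))],\qquad J(\gamma)=\frac1{M(\gamma)}-1-\gamma.$$
Given the path up to time $\gamma$, the coordinates of $\zeta$ are independent, and
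$$\zeta_i=\beta(1-\tau)Y_i(\gamma)+\beta\sqrt\tau\,\iota_i+\sqrt{\beta(1-\tau)}\,N_i',\qquad\beta=\frac1{1+(1-\tau)\gamma}.\tag{9}$$
Here $\iota_i$ has its posterior law and $N_i'$ is an independent standard normal variable. The function $M$ is positive and continuous. Using a further increment of $Y$ linearly gives $M(\gamma+\eta)\le M(\gamma)/(1+\eta M(\gamma))$, so $J$ is nondecreasing.

**Lemma 7.** *Fix $\gamma\ge0$. Suppose that $\hat\zeta$ is computed from the path of $Y$ up to $\gamma$, independent randomness, $\|\zeta\|^2$, and $k=o(n/\log n)$ adaptively chosen linear measurements of $\zeta$. Then $\|\zeta-\hat\zeta\|^2\ge nM(\gamma)-o(n)$.*

**Proof.** Condition on the path and the randomness, and let $\tilde\zeta$ be the posterior mean. We may take the measurement vectors to be orthonormal. The record $v=(\|\zeta\|^2,v_1,\dots,v_k)$ determines the matrix $U_v$ of these vectors, and a unit vector $e_v$ parallel to $\hat\zeta-\tilde\zeta$. We have
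$$\|\zeta-\hat\zeta\|^2\ge\|\zeta-\tilde\zeta\|^2-\langle\zeta-\tilde\zeta,e_v\rangle^2,$$
and the first term on the right is $nM(\gamma)+o(n)$.

The vectors $\zeta$ with a given record form a sphere. By rotation invariance, applied to one measurement at a time, Lebesgue measure decomposes into the uniform measures on these spheres with the same density in $v$ as for a fixed measurement matrix. Consequently
$$\mathbb E\big[e^{t\langle\zeta-\tilde\zeta,e_v\rangle};\ \|\zeta\|^2\le2n\big]=\int I(v)\,dv,$$
over a set of volume $e^{O((k+1)\log n)}$. Here $I(v)$ is obtained by freezing $U_v$ and $e_v$. It is the density at $v$ of $(\|\zeta\|^2,U_v^T\zeta)$ under the posterior multiplied by $e^{t\langle\zeta-\tilde\zeta,e_v\rangle}$.

By (9) and Hoeffding's lemma, this tilted measure has mass at most $e^{t^2/2}$. It is a mixture of Gaussians with covariance $\sigma^2I$, where $\sigma^2=\beta(1-\tau)$. A noncentral chi-squared density with at least three degrees of freedom is at most $1/2$. Hence
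$$I(v)\le e^{t^2/2}(2\pi\sigma^2)^{-k/2}\sigma^{-2},$$
and the integral is at most $e^{t^2/2+o(n)}$. Markov's inequality with $t=\pm\eta\sqrt n$, for any fixed $\eta>0$, gives $\langle\zeta-\tilde\zeta,e_v\rangle=o(\sqrt n)$. ∎

**Proposition 8.** *Let $\bar\gamma>0$.*

*(i) If $(\kappa-1)J(\bar\gamma)<\bar\gamma$, then every regression solver with $T=o(d/\log d)$ fits has $\rho^2\le\bar\gamma/(1+\bar\gamma)$ whp.*

*(ii) If $(\kappa-1)J(\gamma)>\gamma$ on $[0,\bar\gamma]$, then some regression solver with a bounded number of fits has $\rho\ge\sqrt{\bar\gamma/(1+\bar\gamma)}$ whp.*

**Proof.** *Step 1: the law of an answer.* Let $\mathcal V_t$ be the span of the first $t$ queries and answers. This space is invariant under $H$, and $H$ is known on it. We may therefore assume that the next query $a$ is a unit vector orthogonal to $\mathcal V_t$. Put $\mathcal V_t'=\mathcal V_t+\mathbb Ra$. Let $r_t$ and $r_t'$ be the components of $\zeta$ orthogonal to $\mathcal V_t$ and $\mathcal V_t'$, and put
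$$\Pi_t=\frac n{\|r_t\|^2},\qquad\Pi_t'=\frac n{\|r_t'\|^2},\qquad c_t=\frac{a^Tr_t}{\|r_t\|},\qquad e=\frac{r_t'}{\|r_t'\|}.$$
Then $c_t^2=1-\Pi_t/\Pi_t'$. We stop if $r_t'=0$, which (12) below will exclude whp.

Condition on $\zeta$ and the past. By rotation invariance, $\mathcal E\cap\mathcal V_t^\perp$ is uniform among the $(d-t)$-dimensional subspaces of the $(n-2t)$-dimensional space $\mathcal V_t^\perp$ that contain $r_t$. So a unit vector $f$ orthogonal to $\mathcal V_t$ and $r_t$ has
$$Hf=pf+\sqrt{p(1-p)}\,u,\qquad p\sim\operatorname{Beta}\Big(\frac{d-t-1}2,\frac{n-d-t}2\Big),$$
where $u$ is an independent uniform unit vector orthogonal to $\mathcal V_t$, $r_t$ and $f$. Apply this to the part of $a$ orthogonal to $r_t$. With $p'=p+c_t^2(1-p)$, we get
$$Ha=p'a+\sqrt{p'(1-p')}\,v_t,\qquad v_t=\frac{c_t\sqrt{1-p}\,e+\sqrt p\,u}{\sqrt{p'}}.\tag{10}$$
Since $\mathcal V_{t+1}=\mathcal V_t'+\mathbb Rv_t$, we have $\Pi_{t+1}=\Pi_t'p'/p$. Equivalently,
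$$\Pi_{t+1}-\Pi_t=(\Pi_t'-\Pi_t)/p.\tag{11}$$
Uniformly in $t<T$, $p=\kappa^{-1}+o(1)$.

*Step 2: simulating the answers from $Y$.* Start a clock at $\gamma_0=0$. At step $t$, draw $p$ and set $\gamma_{t+1}=\gamma_t+\eta_t$, where
$$\sqrt{\eta_t}=\sqrt{\Pi_t'}\Big((1+n^{-1/4})\,|c_t|\sqrt{\frac{1-p}p}+2\sqrt{\frac{\log n}n}\Big).$$
Let $D$ be the component of $Y(\gamma_{t+1})-Y(\gamma_t)$ orthogonal to $\mathcal V_t'$. By the strong Markov property, $D$ is $\eta_tr_t'$ plus isotropic Gaussian noise of variance $\eta_t$ in $\mathcal V_t'^\perp$. Except with probability $O(n^{-2})$, the cotangent of its angle with $e$ is thus at least $|c_t|\sqrt{(1-p)/p}$.

Draw an independent standard Gaussian $D'$ in $\mathcal V_t'^\perp$. The plane spanned by $D$ and $D'$ then contains a unit vector whose inner product with $e$ is the one prescribed by (10). Choose such a vector at random and call it $v_t$. The construction is invariant under rotations that fix $\mathcal V_t'$ and $\zeta$, so the resulting $u$ is uniform. In the exceptional case, draw $u$ afresh. The simulated answers then have exactly the right joint law with $\zeta$.

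Whp no exceptional case occurs. The simulation then uses only $Y$ up to the current clock time, independent randomness, $\|\zeta\|^2$, and the three measurements $a^T\zeta$, $D^T\zeta$ and $D'^T\zeta$ per step.

*Step 3: the clock.* For a fixed $\gamma$, stop the simulation at the last $t<T$ with $\gamma_t\le\gamma$, and apply Lemma 7 to $\hat\zeta=\zeta-r_t'$. Do this on a fine finite grid of values of $\gamma$, and use that $\Pi_t'$ is nondecreasing in $t$. Uniformly over those $t$ for which $\gamma_t$ lies in a fixed bounded interval,
$$\Pi_t'\le1/M(\gamma_t)+o(1).\tag{12}$$
For these $t$, (11) gives
$$\sqrt{\eta_t}=(1+o(1))\sqrt{(1-\kappa^{-1})(\Pi_{t+1}-\Pi_t)}+O\big(\sqrt{\log n/n}\big).$$
Sum the squares, using Minkowski's inequality, $T\log n=o(n)$ and $\Pi_0\to1$. This yields
$$\gamma_{t+1}=(1-\kappa^{-1})(\Pi_{t+1}-1)+o(1).\tag{13}$$
Combining (11) with (13) at two consecutive times, and then using (12), we obtain
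$$\gamma_{t+1}=(\kappa-1)(\Pi_t'-1-\gamma_t)+o(1)\le(\kappa-1)J(\gamma_t)+o(1).\tag{14}$$
The error terms are uniform in $t$.

*Step 4: from fitted values to coefficients.* Scale the last fit $m=Zs$ to norm $\sqrt n$, and let $\hat\rho$ be the cosine of its angle with $\zeta$. Write $s=(s_1,w)$, and let $\tilde G$ be $G$ with the component along $\zeta$ removed from each column.

Condition on $\zeta$, $\mathcal E$, $y$ and the solver's randomness, which together determine $m$. Then $\tilde G=OA$, where $O$ is a fixed orthonormal basis of $\mathcal E\cap\zeta^\perp$ and $AA^T$ is standard Wishart with $n-1$ degrees of freedom. Hence $\|w\|^2=\|A^{-1}O^Tm\|^2$ is distributed as $n(1-\hat\rho^2)/\chi^2_{n-d+1}$. Given $\zeta$, the vector $G^T\zeta$ is independent of $\tilde G$, so $\zeta^TGw=o(n)$. Therefore
$$s_1=\hat\rho+o(1),\qquad\|w\|^2=\frac{1-\hat\rho^2}{1-\kappa^{-1}}+o(1).\tag{15}$$

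*Step 5: proof of (i).* By (14), the monotonicity of $J$ and induction, whp $\gamma_t\le(\kappa-1)J(\bar\gamma)+o(1)<\bar\gamma$ for all $t\le T$. Since $m\in\mathcal V_T$, we have $\hat\rho^2/(1-\hat\rho^2)\le\Pi_T/\Pi_0-1$. Now (13) and (15) give $\rho^2/(1-\rho^2)\le\gamma_T+o(1)<\bar\gamma$.

*Step 6: proof of (ii).* Put $\gamma_0^*=0$ and $\gamma_{t+1}^*=(\kappa-1)J(\gamma_t^*)$. The increments $\eta_t^*$ of this sequence are positive until it passes $\bar\gamma$, which takes finitely many steps. The solver starts from $\hat Y_0=0$. At step $t$ it applies the posterior mean function for time $\gamma_t^*$ to each coordinate of $\hat Y_t$, and calls the result $\tilde\zeta_t$. This function is Lipschitz, because its derivative is the posterior variance. The solver fits $\tilde\zeta_t$, reads off $v_t$ from (10), and sets
$$\hat Y_{t+1}=\hat Y_t+\eta_t^*\tilde\zeta_t+\sqrt{n\big(\eta_t^*+\eta_t^{*2}M(\gamma_t^*)\big)}\;v_t.$$

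We show by induction that, in the simulation, $\gamma_t\to\gamma_t^*$ and $\hat Y_t=Y(\gamma_t^*)+o(\sqrt n)$. If this holds at time $t$, then $\|\zeta-\tilde\zeta_t\|^2=nM(\gamma_t^*)+o(n)$. Since $\tilde\zeta_t\in\mathcal V_t'$, (12) and Pythagoras' theorem give $r_t'=\zeta-\tilde\zeta_t+o(\sqrt n)$. So equality holds in (14), and $\gamma_{t+1}\to\gamma_{t+1}^*$. It also follows that $c_t$ is positive and bounded away from zero.

The increment of $Y$ is now $\eta_t^*\tilde\zeta_t+D+o(\sqrt n)$, and $\|D\|^2/n\to\eta_t^*+\eta_t^{*2}M(\gamma_t^*)$. Asymptotically, $D$ and $v_t$ make the same acute angle with $e$, while $D'$ is orthogonal to $D$ and $e$. Hence $v_t=D/\|D\|+o(1)$. Doob's inequality lets us replace the random clock times by their limits, which completes the induction.

At the first $t$ with $\gamma_t^*>\bar\gamma$, the solver outputs the fit of $\tilde\zeta_t$. As $H\zeta=\zeta$, we have $\|\zeta-H\tilde\zeta_t\|\le\|\zeta-\tilde\zeta_t\|$. Thus whp $\hat\rho>0$ and
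$$\frac{\hat\rho^2}{1-\hat\rho^2}\ge J(\gamma_t^*)+\gamma_t^*-o(1)>\frac{\bar\gamma}{1-\kappa^{-1}}.$$
The claim follows from (15). ∎

Letting the noise approach one half now gives the threshold.

**Theorem 9.** *Assume uniform noise, and put*
$$\kappa_c=(2/9)^{1/3}\,(1+\Delta^{-2})^2\,(1-2q)^{-4/3}.$$
*Fix $\Delta>0$ and $\eta\in(0,1)$. For all $q<1/2$ sufficiently close to $1/2$, the following hold.*

*(i) If $\kappa\le(1-\eta)\kappa_c$, then every regression solver with $o(d/\log d)$ fits has $\rho^2\le(1-2q)^{2/3}/\tau$ whp.*

*(ii) If $\kappa\ge(1+\eta)\kappa_c$, then some regression solver with a bounded number of fits has $\rho\ge1-C/\kappa$ whp, where $C$ depends only on $\Delta$ and $\eta$.*

**Proof.** The variable $Y_1(\gamma)$ is a Gaussian observation of $\iota_1$ with signal-to-noise ratio $x=\tau\beta\gamma$. By (9), $M(\gamma)=\beta(1-\tau)+\beta^2\tau E_\delta(x)$, where
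$$E_\delta(x)=e^{-x/2}\,\mathbb E\Big[\frac{1-\delta^2}{\cosh(\sqrt xN)+\delta\sinh(\sqrt xN)}\Big]$$
is the mean posterior variance of $\iota_1$. Since $1+x=\beta(1+\gamma)$,
$$\frac1{1+\gamma}-M(\gamma)=\beta^2\tau\Big(\frac1{1+x}-E_\delta(x)\Big).$$
Taylor expansion gives $E_0(x)=1-x+x^2-\frac53x^3+O(x^4)$. Symmetrising in $N$ gives
$$E_0(x)-E_\delta(x)=\delta^2e^{-x/2}\,\mathbb E\Big[\frac{\operatorname{sech}^3(\sqrt xN)}{1-\delta^2\tanh^2(\sqrt xN)}\Big].$$
Hence, as $(\gamma,\delta)\to(0,0)$,
$$J(\gamma)\sim\tau\delta^2+\tfrac23\tau^4\gamma^3.\tag{16}$$
Substituting $\gamma=u\delta^{2/3}/\tau$, we get
$$\frac{\kappa_cJ(\gamma)}\gamma\sim\Big(\frac29\Big)^{1/3}\,\frac{1+\frac23u^3}u.$$
The right side has minimum $1$, attained at $u=(3/4)^{1/3}<1$. Part (i) follows from Proposition 8(i) at this value of $u$.

For (ii), the same formula gives a $\gamma'>0$, independent of small $\delta$, such that $(\kappa-1)J(\gamma)>\gamma$ on $[0,\gamma']$. By (16), $J(\gamma')$ is bounded below independently of $\delta$. Since $J$ is nondecreasing, the inequality persists up to a constant multiple of $\kappa$, and Proposition 8(ii) applies. ∎

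## 6 Discussion

For two Gaussian classes with unknown covariance, the price of label noise depends on how the classifier is trained. Convex losses pay the classical exponent $2$, up to a logarithm. The global minimiser of DRFit with $\alpha<1$ pays nothing in order of magnitude. Solvers that use $o(d/\log d)$ least squares fits must pay the exponent $4/3$, and gradient training of DRFit attains it without knowing the noise level.

This also bears on the choice of $\alpha$. The population analysis of Zetterqvist et al. (2021) points to $\alpha>1$, because smaller values send the unpenalised estimate to infinity. With the ridge penalty present and the hyperparameters fixed, it is the range $\alpha<1$ that saves observations.

The results have limits. They concern the direction of a linear classifier, for balanced Gaussian classes, with $n$ proportional to $d$. The lower bound is unconditional for regression solvers, but it does not cover all polynomial-time algorithms. DRFit is shown to attain the optimal exponent, whereas the optimal constant is attained by a different solver that knows $q$ and $\Delta$.

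Unequal class sizes give the covariates a nonzero third cumulant. The heuristic of Section 1 then replaces $\rho^3$ by $\rho^2$ and suggests the exponent $1$, which we have not proved. The corresponding exponents for several classes, for adversarial labels and for networks that learn their own features remain open.
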